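# On the existence of adaptive model weights in Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hierarchical prior attaches weights to given priors on a collection of models. We determine when the weights can be chosen so that the posterior adapts. For arbitrary priors on models of uniformly bounded densities with bounded local entropy, we obtain a necessary and sufficient condition in terms of the priors alone. For nested models of well separated dimensions it reduces to a compatibility relation between pairs of priors, and the adaptive weights are explicit and essentially unique. For log spline densities the explicit weights give the minimax rate almost surely at all smoothness levels up to the order of the splines. Constant weights lose a factor $\sqrt{\log n}$ even for two models, which disproves Theorem 3.1 of Xing [18]. Adaptive weights may fail to exist although each prior is optimal by itself. For a rescaled Gaussian prior in white noise we find all rate exponents attainable by arbitrary, sample size dependent, priors on the scale. No such prior is minimax at two smoothness levels above that of the reproducing kernel Hilbert space.

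## 1. Introduction

A statistician who has a good prior for each of several models must still decide how to weight them. This paper asks whether a good choice of weights exists, and what it is. Let $X=(X_1,\dots,X_n)$ be a random sample from a density $f$ relative to a probability measure $\mu$. For each $\gamma$ in an at most countable set $I_n$ we are given a model $\mathcal P_{n,\gamma}$, on which $(x,g)\mapsto g(x)$ is jointly measurable, and a prior $\Pi_{n,\gamma}$ on this model. Weights $\lambda_{n,\gamma}\ge0$ with sum one define a prior $\Pi_n$ on the pairs $(\gamma,g)$. Its posterior is
$$\Pi_n(S\mid X)=\frac{\int_S R_n\,d\Pi_n}{\int R_n\,d\Pi_n},\qquad R_n(g)=\prod_{i=1}^n\frac{g(X_i)}{f(X_i)}.$$
One would like this posterior to converge as fast as that of the best single model and to discard the models which are too large.

Sufficient conditions were given by Huang [10], Lember and van der Vaart [12], Ghosal, Lember and van der Vaart [8] and Han [9]. Xing [18] obtained almost sure versions. The role of the weights in these results is puzzling. For log splines, [8] reaches the exact minimax rate with weights favouring small models if the priors are discrete, and with weights favouring large models if the priors are flat and finite in number. According to [18], constant weights also suffice in the second case. Lower bounds for particular classes of hyperpriors are found in Szabó, van der Vaart and van Zanten [15] and Rousseau and Szabó [13], and Gao and Zhou [6] obtain exact adaptation by redesigning the priors. These works do not decide whether, for given priors, any choice of weights succeeds.

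Section 2 answers this question for bounded densities under the usual local entropy condition, with no assumption on the priors. It also identifies the weights. Up to a factor exponential in the dimension, the weight of a model should be the reciprocal of the prior mass of a small ball around a reference density common to all models. Both prescriptions of [8] are of this form. Section 3 applies the theory to log splines and gives a counterexample to the assertion of [18]. Section 4 treats the scale of a Gaussian prior, for which marginal likelihood is known to undersmooth [15; 16]. We show that no hyperprior repairs this defect, and we describe exactly what hyperpriors can achieve.

In Sections 2 and 3, $\mathbb F$ is a convex set of densities with $1/b\le f\le b$, where $b>1$ is fixed. It contains the true density and all the models. We use the distance $d(f,g)=\|f-g\|_2$, which on $\mathbb F$ is equivalent to the Hellinger distance, and the divergence $K(f,g)=\int f\log(f/g)\,d\mu$. For densities with values in $[1/b,b]$,
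$$\frac{d(f,g)^2}{2b}\le K(f,g)\le\int\frac{(f-g)^2}{g}\,d\mu\le b\,d(f,g)^2,\tag{1.1}$$
$$|K(f,g)-K(f,h)|\le b\,d(g,h)\max\{d(f,g),d(f,h)\}.\tag{1.2}$$
The last bound follows by differentiating along the segment from $g$ to $h$. If all densities in $S$ are within distance $r$ of $f$, then Jensen's inequality and (1.1) give, for any finite measure $\Pi$ on $\mathbb F$,
$$E_f\Big(\int_S R_n\,d\Pi\Big)^{-1}\le \frac{e^{bnr^2}}{\Pi(S)}.\tag{1.3}$$
The symbols $\lesssim$, $\approx$ and $O(\cdot)$ hide constants independent of $n$ and of the model index. Covering numbers $N(\varepsilon,\cdot,d)$ refer to balls with centres in $\mathbb F$. The subscript $n$ is usually suppressed.

## 2. Adaptation and Model Weights

Put $A_\gamma(f,r)=\{g\in\mathcal P_\gamma:d(f,g)\le r\}$. Each model carries a rate $\varepsilon_\gamma$, and $D_\gamma=n\varepsilon_\gamma^2\ge1$ plays the role of its dimension. Throughout this section we assume that, for a constant $L\ge1$,

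(1) $N(\varepsilon,A_\gamma(f,2\varepsilon),d)\le e^{LD_\gamma}$ for all $\gamma\in I_n$, $f\in\mathbb F$ and $\varepsilon\ge\varepsilon_\gamma$,

(2) $\sum_{\gamma\in I_n}e^{-LD_\gamma}\le1$.

Condition (1) is the entropy condition of [8; 18], taken uniformly in the centre. Neither condition involves the priors.

A *rate function* is a map $\rho=\rho_n:\mathbb F\to(0,\infty)$ with $|\rho(f)-\rho(g)|\le d(f,g)$. The main example is the rate of the best model,
$$\rho(f)=\min_{\gamma\in I_n}\max\{\varepsilon_\gamma,\ d(f,\mathcal P_\gamma)\}.\tag{2.1}$$
Let $U(f,r)=\{(\gamma,g):\varepsilon_\gamma\le r,\ d(f,g)\le r\}$. We call the weights *$\rho$-adaptive* if
$$\lim_{M\to\infty}\ \limsup_{n\to\infty}\ \sup_{f\in\mathbb F}E_f\,\Pi\big(U(f,M\rho(f))^c\mid X\big)=0,$$
and simply *adaptive* if $\rho$ is given by (2.1). This combines the two conclusions sought in [8; 18]: convergence of the density and elimination of oversized models. The priors enter our criterion through
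$$G_\gamma(f)=\int e^{-nK(f,g)}\,\Pi_\gamma(dg),\qquad T_\gamma(f,r)=1\{\varepsilon_\gamma\le r\}\,\Pi_\gamma(A_\gamma(f,r)).$$

**Theorem 2.1.** *Let the priors be arbitrary and let $\rho$ be a rate function.*

(i) *If the weights are $\rho$-adaptive, there is a constant $M\ge1$ such that for all large $n$*
$$\sum_\gamma\lambda_\gamma G_\gamma(f)\le M\sum_\gamma\lambda_\gamma T_\gamma(f,M\rho(f))\quad\text{for all }f\in\mathbb F.\tag{2.2}$$

(ii) *Conversely, suppose that (2.2) holds, or only the weaker condition*
$$\lambda_\gamma G_\gamma(f)\le e^{M(D_\gamma+n\rho(f)^2)}\sum_\beta\lambda_\beta T_\beta(f,M\rho(f))\quad\text{for all }\gamma\in I_n,\ f\in\mathbb F.\tag{2.3}$$
*Then for every $a\ge a_0(b,L,M)$ the prior $\Pi'$ with weights proportional to $\lambda_\gamma e^{-aD_\gamma}$ satisfies*
$$E_f\,\Pi'\big(U(f,r)^c\mid X\big)\le2e^{-cnr^2}\quad\text{for all }f\in\mathbb F,\ r\ge M'\rho(f).\tag{2.4}$$
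*The positive constants $c$ and $M'$ depend only on $b,L,M,a$.*

The sufficient conditions of [7; 8; 18] allow the prior mass of a ball to grow like $e^{cnr^2}$ only for a small constant $c$. Condition (2.2) allows it to grow as fast as the likelihood decays, so it leaves no margin for the random fluctuations of the likelihood. The main step of the proof recovers a margin by applying the condition at a second density, slightly displaced from the true one. The factor $e^{-aD_\gamma}$ is the one used in [12].

The weights can now be eliminated.

**Corollary 2.2.** *There exist $\rho$-adaptive weights if and only if there is a constant $M$ with the following property. For all large $n$ and every finitely supported probability measure $\nu$ on $\mathbb F$, some $\gamma\in I_n$ satisfies*
$$\int G_\gamma(f)\,\nu(df)\le M\int T_\gamma(f,M\rho(f))\,\nu(df).\tag{2.5}$$
*In that case there are weights and a constant $M''$ such that $\Pi(U(f,M''\rho(f))^c\mid X)\to0$ almost surely at every $f$ with $n\rho_n(f)^2\ge\log n$ for all large $n$.*

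*Proof.* Necessity follows by integrating (2.2) with respect to $\nu$. Conversely, $G_\gamma>0$, so an index satisfying (2.5) belongs to $I'=\{\gamma:\varepsilon_\gamma\le M\sup\rho\}$. This set is finite by (2). For a finite set $F\subset\mathbb F$, apply von Neumann's minimax theorem to the matrix with entries $MT_\gamma(f,M\rho(f))-G_\gamma(f)$, $(\gamma,f)\in I'\times F$. It yields weights on $I'$ satisfying (2.2) on $F$. By compactness of the simplex, some weights satisfy (2.2) on all of $\mathbb F$. The assertions follow from (2.4) and the Borel–Cantelli lemma. □

The restriction on the model index in $U(f,r)$ does not affect existence when the priors spread over their models. Suppose that
$$\Pi_\gamma(A_\gamma(f,\eta\varepsilon_\gamma))\le e^{-\omega(\eta)D_\gamma}\,\Pi_\gamma(A_\gamma(f,2\varepsilon_\gamma))$$
for all $\gamma$ and $f$, where $\omega(\eta)\to\infty$ as $\eta\to0$. The right side is at most $e^{-(\omega(\eta)-4b)D_\gamma}G_\gamma(f)$. By Lemma 5.1, convergence of the density alone gives (2.2) without the indicator in $T_\gamma$. For small $\eta$ the terms with $\varepsilon_\gamma>M\rho(f)/\eta$ can be absorbed in the left side, and (2.2) follows with a larger $M$.

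We turn to the form of the weights. For a constant $R\ge2$ put
$$V_\gamma(f)=-\log\Pi_\gamma(A_\gamma(f,R\varepsilon_\gamma)).$$
If a density $f_*$ belongs to all the models, define the *calibrated weights* by
$$\lambda^*_\gamma\ \propto\ e^{V_\gamma(f_*)-aD_\gamma}=\frac{e^{-aD_\gamma}}{\Pi_\gamma(A_\gamma(f_*,R\varepsilon_\gamma))}.\tag{2.6}$$
Calibration at a common null model has been proposed as a principle for constructing Bayes factors [1; 14]. The next result shows that it is forced if the weights are to remain adaptive when models are deleted from the list.

**Corollary 2.3.** *Let $\mathcal P_0=\{f_*\}$ with $D_0=1$. Suppose that the other models are connected, contain $f_*$ and have diameters bounded away from zero, and that $\inf_{\gamma\ne0}D_\gamma\to\infty$ and $\sup_\gamma\varepsilon_\gamma\to0$. Let $\lambda_\gamma>0$ be weights which, after renormalization, are adaptive for every sequence of nonempty subsets of $I_n$. Then for every large fixed $R$,*
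$$\log(\lambda_\gamma/\lambda_0)=V_\gamma(f_*)+O(D_\gamma),$$
*and for large $a$ the calibrated weights have the same adaptation property.*

*Proof.* For large $n$, condition (2.2) holds with one constant $M$ for all subsets. Otherwise we could choose $n_k\uparrow\infty$ and subsets of $I_{n_k}$ for which it fails with $M=k$, contrary to Theorem 2.1(i).

Apply (2.2) to the subset $\{0,\gamma\}$. At $f_*$ we have $\rho=n^{-1/2}$, so model $\gamma$ does not contribute to the right side. Hence
$$\lambda_\gamma e^{-bR^2D_\gamma-V_\gamma(f_*)}\le M\lambda_0.$$
Next take $g\in\mathcal P_\gamma$ with $d(g,f_*)=2M\varepsilon_\gamma$. Since $\rho(g)\le\varepsilon_\gamma$, model $0$ does not contribute to the right side at $g$. For $R\ge3M$ we obtain
$$\lambda_0e^{-4bM^2D_\gamma}\le M\lambda_\gamma e^{-V_\gamma(f_*)}.$$
This proves the first assertion. Multiplying the weights by factors $e^{O(D_\gamma)}$ preserves (2.3) with a larger $M$, so the second assertion follows from Theorem 2.1(ii). □

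For a scale of nested models the existence criterion itself becomes explicit. Let $I_n=\{1,\dots,N_n\}$ and $f_*\in\mathcal P_1\subset\dots\subset\mathcal P_{N_n}$. Assume that

(3) $\min_j\varepsilon_{j+1}/\varepsilon_j\to\infty$ and $\varepsilon_{N_n}\to0$,

(4) any $f,g\in\mathcal P_j$ are joined in $\mathcal P_j$ by a curve of length at most $L\,d(f,g)$,

(5) for $j\ge2$, $f\in\mathcal P_j$ and $0<s\le1/L$ there is $g\in\mathcal P_j$ with $d(f,g)\le Ls$ and $d(g,\mathcal P_{j-1})\ge s$.

**Theorem 2.4.** *Under (1)–(5), adaptive weights exist if and only if there are constants $R\ge2$ and $C$ such that for all large $n$ each $V_j$ is finite on $\mathcal P_j$ and*

(a) $|V_j(f)-V_j(g)|\le CD_j$ *for all $f,g\in\mathcal P_j$ with $d(f,g)\le\varepsilon_j$,*

(b) $\sup_{\mathcal P_i}(V_j-V_i)-\inf_{\mathcal P_i}(V_j-V_i)\le CD_j$ *for all $i<j$.*

*In that case the calibrated weights are adaptive for every large $a$. Moreover, all adaptive weights satisfy $\log\lambda_j=V_j(f_*)+c_n+O(D_j)$ for large fixed $R$, with $c_n$ independent of $j$.*

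Taking $N_n=1$ shows that (a) says precisely that each prior attains the rate of its own model. Thus (b) is the only additional obstacle to adaptation. It requires the ratio of the local masses of two priors to be constant along the smaller model, up to a factor $e^{O(D_j)}$. It may be viewed as a quantitative counterpart of the compatibility of priors discussed by Dawid and Lauritzen [3].

**Example 2.5.** Let $\mathbb F$ consist of all densities on $[0,1]$ with values in $[1/2,2]$, and let $\mathcal P_j$ consist of the histograms in $\mathbb F$ with $D_j$ equal bins. Here the $D_j\ge2$ are powers of two satisfying (3). Conditions (1), (2) and (4) are clear. For (5), let $\psi$ alternate between $1$ and $-1$ on the $D_j$ bins, and take $g=(1-2s)f+2s\pm s\psi$ with the sign of $\int f\psi$.

Let $\Pi_j$ be the Dirichlet prior with all parameters equal to $1+\kappa_j/D_j$, conditioned on $\mathcal P_j$, where $0\le\kappa_j\le\sqrt{nD_j}$. Its Lebesgue density is proportional to $e^{-\kappa_jK(1,g)}$, which by (1.2) varies by a factor $e^{O(D_j)}$ on $A_j(f,R\varepsilon_j)$. In terms of the bin heights, these sets have volume $e^{O(D_j)}\varepsilon_j^{D_j-1}$ for all $f\in\mathcal P_j$, by the argument for (3.2) below. Therefore
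$$V_j(f)=V_j(1)+\kappa_jK(1,f)+O(D_j).$$
So every $\Pi_j$ attains its own rate, but adaptive weights exist if and only if $|\kappa_j-\kappa_i|\lesssim D_j$ for $i<j$. For $\kappa_j=\sqrt{nD_j}$ and $N_n\ge2$ there are none.

## 3. Log Spline Density Models

We use the models of [7; 8; 18]. Fix an order $q$. For $J>q$ let $B_1,\dots,B_J$ be the B-splines of order $q$ on $J-q+1$ equal subintervals of $[0,1]$. The model $\mathcal P_J$ consists of the densities
$$f_\theta=\exp\Big(\sum_{j=1}^J\theta_jB_j-c(\theta)\Big),\qquad \theta\in\Theta_J=\Big\{\theta\in[-M_0,M_0]^J:\sum_j\theta_j=0\Big\}.$$
The prior $\Pi_J$ is flat, in the sense that the density of $\theta$ relative to Lebesgue measure on $\Theta_J$ lies between $C^{-J}$ and $C^J$. We put $D_J=J$ and $b=e^{2M_0}$, and let $\mathbb F$ be the set of all densities with values in $[1/b,b]$.

We need two known facts. First, $\|\sum_j\theta_jB_j\|_2\approx\|\theta\|_2/\sqrt J$ for $\theta\in\mathbb R^J$, see [4; 8]. Second, there is $c_0\in(0,2]$ such that
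$$d(f,\mathcal P_J)=O(J^{-\beta})\quad\text{if }f\in C^\beta[0,1],\ \beta\le q,\ \|\log f\|_\infty<c_0M_0,\tag{3.1}$$
see Lemma 7.8 in [8].

Since $\sum_jB_j=1$, $\sum_j(\theta_j-\theta_j')=0$ and $|c(\theta)-c(\theta')|\le b\|\sum_j(\theta_j-\theta_j')B_j\|_2$, the first fact gives $d(f_\theta,f_{\theta'})\approx\|\theta-\theta'\|_2/\sqrt J$ on $\Theta_J$. Hence (1) and (2) hold. Moreover,
$$\log\Pi_J(A_J(g,\varepsilon))=(J-1)\log\varepsilon+O(J)\quad\text{uniformly in }g\in\mathcal P_J,\ 0<\varepsilon\le2.\tag{3.2}$$
The upper bound comes from the volume of a Euclidean ball of radius $O(\varepsilon\sqrt J)$ in dimension $J-1$. For the lower bound, shrink the convex set $\Theta_J$, whose volume is at least $C^{-J}$, towards the parameter of $g$ by a small multiple of $\varepsilon$.

By (3.2), the calibrated weights take the following form.

**Theorem 3.1.** *Let $I_n$ be any nonempty subset of $\{q+1,\dots,n\}$ and let*
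$$\lambda_{n,J}\ \propto\ (n/J)^{(J-1)/2}\,e^{-aJ}$$
*with a sufficiently large constant $a$. Then the posterior satisfies (2.4) with the rate (2.1). In particular, let $I_n=\{q+1,\dots,n\}$, and let $f\in C^\beta[0,1]$ with $0<\beta\le q$ and $\|\log f\|_\infty<c_0M_0$. Then for all large constants $r$,*
$$\Pi_n\big(g:\|g-f\|_2>r\,n^{-\beta/(2\beta+1)}\mid X\big)\longrightarrow0\quad\text{almost surely}.$$

*Proof.* Take $R=2$ and the unnormalized weights $\varepsilon_J^{-(J-1)}$. By (3.2), the functions $W_J$ of Lemma 5.2 are $O(J)$. That lemma gives (2.3), and Theorem 2.1(ii) gives (2.4). By (3.1), $\rho(f)\lesssim n^{-\beta/(2\beta+1)}$, so the Borel–Cantelli lemma yields the last assertion. □

This removes the restriction to finitely many smoothness levels in Theorem 5.2 of [8]. Weights which cancel a volume factor are also used in [5] for linear models.

For constant weights, [8] obtains the rate $n^{-\beta/(2\beta+1)}\sqrt{\log n}$. Theorem 3.1 of [18] asserts that the logarithm disappears when there are finitely many models. We show that it does not.

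**Theorem 3.2.** *Let $0<\gamma_1<\dots<\gamma_N\le q$ with $N\ge2$. Give fixed positive weights to the models of dimensions $J_{n,\gamma_i}\approx n^{1/(2\gamma_i+1)}$, and let $\beta=\gamma_i$ for some $i<N$. Then there are $c>0$, a density $f\in C^\beta[0,1]$ with $\|\log f\|_\infty$ as small as we please, and a subsequence of sample sizes along which*
$$\Pi_n\big(g:\|g-f\|_2\le c\,n^{-\beta/(2\beta+1)}\sqrt{\log n}\ \big|\ X\big)\longrightarrow0\quad\text{almost surely}.$$

*Proof.* Call the models with index $\gamma>\beta$ small. Choose $\sigma$ with $1/(2\gamma_{i+1}+1)<\sigma<1/(2\beta+1)$. For a constant $0<\eta\le1$ to be fixed below, put
$$\delta_n=\eta\,n^{-\beta/(2\beta+1)}\sqrt{\log n},\qquad\phi_n(x)=\delta_n\cos(2\pi\lceil n^\sigma\rceil x).$$
Then $\|\phi_n\|_{C^\beta}\lesssim\delta_nn^{\sigma\beta}\to0$. On each knot interval of a small model the number of periods of $\phi_n$ tends to infinity. By the Riemann–Lebesgue lemma, the projection of $\phi_n/\delta_n$ on the piecewise polynomials of degree less than $q$ tends to zero in $L_2$. Hence for large $n$ the function $\phi_n$ is at distance at least $\delta_n/2$ from the spline space of each small model.

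Let $w=\sum_k\phi_{n_k}$, $w_k=\sum_{l<k}\phi_{n_l}$ and $f=e^w/\int e^w$. Choose the $n_k$ recursively so that $\sum_k\|\phi_{n_k}\|_{C^\beta}$ is as small as required and $\sum_{l>k}\delta_{n_l}\le\delta_{n_k}/8$. The function $w_k$ is smooth and is fixed before $n_k$ is chosen, and $J_{n,\gamma}^{-\gamma}=o(\delta_n)$ for $\gamma>\beta$. By (3.1) we may therefore also require, for $n=n_k$, that $w_k$ be within $\delta_n/8$ of each small spline space and that $e^{w_k}/\int e^{w_k}$ be within $\delta_n$ of each small model.

Thus $w$ is at distance at least $\delta_n/4$ from each small spline space. These spaces contain the constants, and $|\log f-\log g|\le b|f-g|$ on $\mathbb F$. So for $n=n_k$ every small model $\mathcal P$ satisfies
$$\delta_n/(4b)\le d(f,\mathcal P)\le C_1\delta_n,$$
with $C_1$ independent of $\eta$.

Write $H_n=n^{1/(2\beta+1)}\log n$ and $S=\{g:d(f,g)\le\delta_n/(5b)\}$. The set $S$ misses the small models. Its intersection with any other model is empty or lies in a ball of radius $\delta_n$ centred in that model. Therefore (3.2) gives
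$$E_f\int_SR_n\,d\Pi_n=\Pi_n(S)\le e^{-c_1H_n},$$
with $c_1>0$ independent of $\eta$. On the other hand, (1.3) and (3.2), applied to the smallest model, give
$$E_f\Big(\int R_n\,d\Pi_n\Big)^{-1}\le\exp\big\{b(C_1+1)^2\eta^2H_n+O(J_{n,\gamma_N}\log n)\big\}\le e^{c_1H_n/2}$$
for small $\eta$ and large $k$. By the Cauchy–Schwarz inequality,
$$E_f\,\Pi_n(S\mid X)\le E_f\,\Pi_n(S\mid X)^{1/2}\le e^{-c_1H_n/4}.$$
This is summable along $n_k$, which proves the theorem. □

The last comparison of prior masses is the usual method for lower bounds, see Castillo [2]. The construction also locates the error in [18]. To verify its condition (3′), the proof there asserts that each small model gives positive prior mass to a ball around the true density of radius a constant times $n^{-\beta/(2\beta+1)}$. For our density this mass is eventually zero along the subsequence.

## 4. Rescaled Gaussian Priors

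Consider the white noise model $X_i=\theta_i+n^{-1/2}\xi_i$, $i\ge1$, with independent standard normal $\xi_i$, and the Sobolev balls $S^\beta=\{\theta:\sum_ii^{2\beta}\theta_i^2\le1\}$. Fix $m>1/2$. Given a scale $\tau>0$, let the coordinates $\vartheta_i$ be a priori independent $N(0,\tau^2i^{-2m})$. This is the sequence form of the prior behind smoothing splines, and its reproducing kernel Hilbert space has smoothness $m$.

For each $\beta\le2m$ a suitable deterministic $\tau$ gives the minimax rate $n^{-\beta/(2\beta+1)}$ on $S^\beta$ [11]. Marginal likelihood and standard hyperpriors on $\tau$ do not improve on $n^{-m/(2m+1)}$ when $\beta>m$ [15]. Condition (b) suggests that the hyperprior is not to blame. The log ratio of the local masses at two scales contains the term $\frac12(\tau^{-2}-\tau'^{-2})\sum_ii^{2m}\theta_i^2$, which depends on $\theta$ and so cannot be cancelled by weights. Since these priors do not satisfy (1), we give a direct proof. Define
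$$e_s(\beta)=\min\Big\{\frac{\beta}{2\beta+1},\ \frac{1-s}2,\ s\max(\beta,m)\Big\},\qquad\frac1{4m+1}\le s\le\frac1{2m+1}.$$

**Theorem 4.1.** (i) *Let $\tau$ have an arbitrary prior, which may depend on $n$. Suppose that a function $e(\cdot)$ satisfies*
$$E_\theta\,\Pi_n\big(\|\vartheta-\theta\|_2>n^{-e'}\mid X\big)\longrightarrow0$$
*for every $\beta>0$, every fixed $\theta\in S^\beta$ and every $e'<e(\beta)$. Then there is one $s$ in the above range such that $e(\beta)\le e_s(\beta)$ for all $\beta$.*

(ii) *For each such $s$ there are priors on $\tau$ such that, for every $\beta>0$ and a constant $M_\beta$,*
$$\sup_{\theta\in S^\beta}E_\theta\,\Pi_n\big(\|\vartheta-\theta\|_2>M_\beta\,n^{-e_s(\beta)}\mid X\big)\longrightarrow0.$$

The choice $s=1/(2m+1)$ gives the exponents found in [15]. Minimaxity at a level $\beta_+\in(m,2m]$ forces $s=1/(2\beta_++1)$. The rate is then suboptimal by a power of $n$ at every other $\beta>\beta_-$, where $\beta_-<m$ solves $\beta_-/(2\beta_-+1)=ms$. For $\beta\ge m$, the exponent $e_s(\beta)$ is that of a single deterministic scale. So in this range no hyperprior gains anything over fixing $\tau$ in advance.

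*Proof.* Write $\tau^2=J^{2m}/n$ and $w_i=w_i(J)=J^{2m}/(J^{2m}+i^{2m})$. Up to a term independent of $J$, the log marginal likelihood is
$$\ell(J;X)=\frac12\sum_i\{nX_i^2w_i+\log(1-w_i)\}.$$
Given $J$, a posterior draw is
$$\vartheta_i=w_i\theta_i+n^{-1/2}(w_i\xi_i+\sqrt{w_i}\,\zeta_i),\tag{4.1}$$
where the $\zeta_i$ are new independent standard normal variables. Probabilities below refer to the data and a posterior draw of $(J,\vartheta)$ jointly.

(i) Let $\theta^*=(1,0,0,\dots)$, which belongs to every $S^\beta$. Let $J_n$ be a median of $J$ under $\theta^*$, and pass to a subsequence along which $\log J_n/\log n\to s\in[-\infty,\infty]$. Fix $\beta$. We may suppose that $e=e(\beta)>0$.

On $\{J\le J_n\}$, (4.1) gives
$$|\vartheta_1-1|\ge(1+J_n^{2m})^{-1}-O_P(n^{-1/2}).$$
Hence $s>0$, and $e\le2ms$ if $2ms<1/2$. On $\{J\ge J_n\}$ we have $w_i\ge1/2$ for $i\le J_n$. By Anderson's inequality, the conditional probability of $\|\vartheta-\theta^*\|_2^2\le J_n/(4n)$ is then at most $P(\chi^2_{\lfloor J_n\rfloor}\le J_n/2)\to0$. Both events have probability at least $1/2$, so
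$$0<s<1,\qquad e\le\min\{(1-s)/2,\ 2ms\}.\tag{4.2}$$

Put $p=\max(\beta,m)$. We show next that $e\le sp$. By (4.2) we may assume $sp<1/2$. Take a further subsequence $n_j$ for which $k_j=\lceil J_{n_j}\rceil\ge2$ is strictly increasing. Define $\theta_{k_j}=u_j=2^{-j}k_j^{-p}$ for $j\ge1$, and let all other coordinates be zero. Then $\sum_ii^{2p}\theta_i^2=1/3$, so $\theta\in S^\beta$. Let $n_j$ grow so fast that $2^j=n_j^{o(1)}$ and $n_j\sum_{l>j}u_l^2\to0$.

At $n=n_j$, deleting the coordinates of $\theta$ beyond $k_j$ changes the law of the data by $o(1)$ in total variation. Generate $X'$ from this truncated parameter and $X^*$ from $\theta^*$, using the same noise. Then
$$\frac2n\{\ell(J;X^*)-\ell(J;X')\}=\Big(1+\frac{2\xi_1}{\sqrt n}\Big)w_1-\sum_{l\le j}\Big(u_l^2+\frac{2u_l\xi_{k_l}}{\sqrt n}\Big)w_{k_l}.$$
As functions of $t=J^{2m}$, the $w_k$ have derivatives $w_k'=k^{2m}/(t+k^{2m})^2\le k^{2m}w_1'$. So the derivative of the right side is at least
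$$w_1'\Big(\frac23-\frac{2|\xi_1|}{\sqrt n}-\frac{2k_j^m}{\sqrt n}\sum_{l\le j}2^{-l}|\xi_{k_l}|\Big).$$
Since $sm<1/2$, with probability tending to one this is positive for all $t$. On that event the ratio of the two posteriors of $J$ is monotone, whatever the hyperprior. The posterior given $X'$ is therefore stochastically smaller than the posterior given $X^*$.

Consequently $P_\theta(J\le J_n)\ge1/2-o(1)$. On $\{J\le J_n\}$ we have $w_{k_j}\le1/2$, and thus
$$|\vartheta_{k_j}-\theta_{k_j}|\ge u_j/2-O_P(n^{-1/2}).$$
As $u_j=n^{-sp+o(1)}$, this proves $e\le sp$.

The bound $e\le\beta/(2\beta+1)$ holds for any procedure. To see this for fixed parameters, take $\beta'>\beta$ and $\theta_i=\pm c\,i^{-\beta'-1/2}$ with independent fair signs, where $c\le1$ is so small that $\theta\in S^\beta$. Let $k=\lceil n^{1/(2\beta'+1)}\rceil$. For $k\le i<2k$, each sign is estimated wrongly with probability at least $P(\xi_1>1)>0.15$. Hence the error is $\gtrsim k^{-\beta'}$ with probability bounded away from zero. Dominated convergence gives $e\le\beta'/(2\beta'+1)$, and we let $\beta'\downarrow\beta$.

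Finally, if $s$ lies outside $[1/(4m+1),1/(2m+1)]$, the bounds just proved imply $e\le e_{s'}(\beta)$, where $s'$ is the nearest endpoint. At the lower endpoint this uses $2ms'=(1-s')/2$.

(ii) Put $J_0=n^s$, $\Delta=nJ_0^{-2m}\ge J_0$ and $\kappa=\int_0^\infty\log(1+x^{-2m})\,dx$. Give unnormalized weight $1$ to $J_0$ and weight $\lambda_J=e^{-(\kappa+2)(\Delta+J)}$ to each integer $J>J_0$. Note that $\sum_iw_i\le-\sum_i\log(1-w_i)\le\kappa J$. All estimates below are uniform over $\theta\in S^\beta$.

The marginal likelihood divided by the true likelihood is $Z_J=\exp(-\Lambda_J+N_J+Q_J)$, where
$$\Lambda_J=\frac n2\sum_i(1-w_i)\theta_i^2\le\frac n2J^{-2\min(\beta,m)},\qquad Q_J=\frac12\sum_i\{w_i\xi_i^2+\log(1-w_i)\},$$
and $N_J$ is centred normal with variance at most $2\Lambda_J$. We have $Q_J\ge-\kappa J$ and $Ee^{Q_J}\le1$. The Cauchy–Schwarz inequality gives $EZ_J^{1/4}\le e^{-\Lambda_J/8}$. Hence for any set $\mathcal J$ of indices,
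$$E\Big(\sum_{J\in\mathcal J}\lambda_JZ_J\Big)^{1/4}\le\sum_{J\in\mathcal J}\lambda_J^{1/4}e^{-\Lambda_J/8}.\tag{4.3}$$
Let $\bar J\to\infty$ be deterministic. By (4.1), monotonicity of $w_i$ in $J$ and Chebyshev's inequality, with probability tending to one
$$\|\vartheta-\theta\|_2^2\lesssim\sum_i(1-w_i)^2\theta_i^2+\bar J/n\quad\text{whenever }J\le\bar J.\tag{4.4}$$

If $\beta\ge m$, then $Z_{J_0}\ge e^{-(\kappa+1)\Delta}$ with probability tending to one. By (4.3) the other terms sum to $O_P(e^{-(\kappa+2)\Delta})$, so the posterior selects $J_0$. With $\bar J=J_0$, the bound (4.4) becomes
$$\|\vartheta-\theta\|_2^2\lesssim J_0^{-2\min(\beta,2m)}+J_0/n\lesssim n^{-2e_s(\beta)}.$$

If $\beta<m$, put $\Delta'=\Delta+n^{1/(2\beta+1)}$. For $J=\lfloor n^{1/(2\beta+1)}\rfloor+1$ we have $\lambda_JZ_J\ge e^{-C\Delta'}$ with probability tending to one. By (4.3), the indices with $J>C'\Delta'$ or $\Lambda_J>C'\Delta'$ contribute $O_P(e^{-C'\Delta'/2})$, which is negligible for large $C'$. For the remaining indices $\sum_i(1-w_i)^2\theta_i^2\le2C'\Delta'/n$. So (4.4) bounds the squared error by a multiple of $\Delta'/n\approx n^{-2e_s(\beta)}$. □

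## 5. Appendix

The first lemma needs no entropy condition.

**Lemma 5.1.** *If $E_f\,\Pi(S^c\mid X)\le1/32$ for a measurable set $S$, then $\sum_\gamma\lambda_\gamma G_\gamma(f)\le32\,b^{32}\,\Pi(S)$.*

*Proof of Lemma 5.1.* Let $G=\sum_\gamma\lambda_\gamma G_\gamma(f)$, and let $\nu$ have density $e^{-nK(f,g)}/G$ relative to $\Pi$. By Jensen's inequality $\int R_n\,d\Pi\ge Ge^Y$, where
$$Y=\sum_{i=1}^n\int\Big\{\log\frac{g}{f}(X_i)+K(f,g)\Big\}\,d\nu.$$
The summands are independent, identically distributed, centred and bounded by $4\log b$. If the standard deviation of $Y$ is at least $16\log b$, the Berry–Esseen theorem gives $P(Y\ge0)\ge1/4$. Otherwise Chebyshev's inequality gives $P(Y\ge-32\log b)\ge3/4$. In both cases $\int R_n\,d\Pi\ge b^{-32}G$ with probability at least $1/4$.

By Markov's inequality, each of the events $\{\Pi(S\mid X)\ge1/2\}$ and $\{\int_SR_n\,d\Pi\le16\,\Pi(S)\}$ has probability at least $15/16$. The three events therefore intersect, and on their intersection
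$$b^{-32}G\le2\int_SR_n\,d\Pi\le32\,\Pi(S).\qquad\square$$

*Proof of Theorem 2.1.* Part (i) is Lemma 5.1 with $S=U(f,M\rho(f))$ and $M$ large.

For (ii), fix $f$ and write $\rho=\rho(f)$ and $T(f)=\Pi(U(f,M\rho))$. By (2.3), $T(f)>0$, and hence $M^2n\rho^2\ge1$. The constants $C_i$ below depend only on $b,L,M$.

By (1.1), $\Pi_\gamma(A_\gamma(f,r))\le e^{bnr^2}G_\gamma(f)$. By (2), at most $e^{Lnr^2}$ models have $\varepsilon_\gamma\le r$. So (2.3) gives
$$\Pi(U(f,r))\le e^{C_1n(r^2+\rho^2)}\,T(f)\quad\text{for all }r>0.\tag{5.1}$$
For $h\in\mathbb F$ we have $\rho(h)\le\rho+d(f,h)$, and thus $U(h,M\rho(h))\subset U(f,M\rho+(M+1)d(f,h))$. Applying (2.3) at $h$ and then (5.1), we find $C_2\ge M$ such that
$$\lambda_\gamma G_\gamma(h)\le T(f)\exp\{MD_\gamma+C_2n\rho^2+C_2n\,d(f,h)^2\}\quad\text{for all }h\in\mathbb F.\tag{5.2}$$

Put $t=1/(16bC_2)$ and $c_1=t/(32b)$. Choose a power of two $\zeta\le1/2$ and a number $0<\alpha<1$ such that
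$$2\alpha\log b\le1,\qquad6b\zeta+\alpha b^3\le c_1.$$
Fix $\gamma$ and put $r_k=2^k\varepsilon_\gamma/\zeta$. Divide $\mathcal P_\gamma$ into the sets $S_0=A_\gamma(f,r_0)$ and $S_k=A_\gamma(f,r_k)\setminus A_\gamma(f,r_{k-1})$, $k\ge1$. By iterating (1), each $S_k$ with $k\ge1$ can be partitioned into at most $e^{LD_\gamma\log_2(1/\zeta)}$ measurable cells of diameter at most $2\zeta r_k$.

Let $Q$ be such a cell with positive prior mass. Pick $g_0\in Q$ and put $K_0=K(f,g_0)$, so that $K_0\ge r_k^2/(8b)$. By (1.2), every mixture $g$ of elements of $Q$ satisfies
$$|K(f,g)-K_0|\le2b\zeta r_k^2.\tag{5.3}$$

We first bound the prior mass of $Q$ by moving the true density towards it. Let $h=(1-t)f+tg_0\in\mathbb F$, so that $d(f,h)\le tr_k$. By convexity of $K$, for $g\in Q$,
$$K(h,g)\le(1-t)K(f,g)+tK(g_0,g)\le K_0-\frac{t}{8b}r_k^2+4b\zeta r_k^2.$$
Since $t/(8b)-C_2t^2=2c_1$, inequality (5.2) yields
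$$\lambda_\gamma\Pi_\gamma(Q)\le T(f)\exp\{MD_\gamma+C_2n\rho^2+nK_0-(2c_1-4b\zeta)nr_k^2\}.\tag{5.4}$$

For the likelihood we use Walker's factorization [17], with a fractional moment as in Lemma 4.2 of [18]. We have
$$\int_QR_n\,d\Pi_\gamma=\Pi_\gamma(Q)\prod_{i=1}^n\frac{g_i(X_i)}{f(X_i)},$$
where $g_i$ is a mixture of elements of $Q$ which depends only on $X_1,\dots,X_{i-1}$. The inequality $e^x\le1+x+x^2$ for $x\le1$ gives
$$\int(g_i/f)^\alpha f\,d\mu\le1-\alpha K(f,g_i)+\alpha^2b^3r_k^2.$$
By (5.3) and successive conditioning,
$$E_f\Big(\int_QR_n\,d\Pi_\gamma\Big)^\alpha\le\Big[\Pi_\gamma(Q)\exp\{-nK_0+(2b\zeta+\alpha b^3)nr_k^2\}\Big]^\alpha.$$
When this is combined with (5.4), the terms $nK_0$ cancel. Summing over the cells, by subadditivity of $x\mapsto x^\alpha$, we obtain
$$E_f\Big(\lambda_\gamma\int_{S_k}R_n\,d\Pi_\gamma\Big)^\alpha\le\Big[T(f)\exp\{C_3D_\gamma+C_2n\rho^2-c_1nr_k^2\}\Big]^\alpha.\tag{5.5}$$
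After enlarging $C_3$, this also holds for $k=0$. Indeed, the left side is then at most $(\lambda_\gamma e^{bnr_0^2}G_\gamma(f))^\alpha$ by Jensen's inequality, and $nr_0^2=D_\gamma/\zeta^2$, so (2.3) applies.

Let $a\ge a_0=C_3+L/\alpha$. Write $\Pi'(U(f,r)^c\mid X)=N/Z$, where numerator and denominator are computed with the unnormalized weights $\lambda_\gamma e^{-aD_\gamma}$. Since $r_0\ge\varepsilon_\gamma$, only sets $S_k$ with $r_k>r$ contribute to $N$. If $\alpha c_1nr^2\ge1$, then (5.5) and (2) give
$$E_fN^\alpha\le2\Big[T(f)\exp\{C_2n\rho^2-c_1nr^2\}\Big]^\alpha.$$
Applying (1.3) to $U(f,M\rho)$, we get $E_fZ^{-1}\le e^{(a+b)M^2n\rho^2}/T(f)$. As $N/Z\le1$, it follows that
$$E_f\frac NZ\le\big(E_fN^\alpha\,E_fZ^{-\alpha}\big)^{1/2}\le\sqrt2\,\exp\Big\{\frac{\alpha n}2\big[(C_2+(a+b)M^2)\rho^2-c_1r^2\big]\Big\}.$$
This is (2.4) with $c=\alpha c_1/4$ and $M'$ sufficiently large. □

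**Lemma 5.2.** *Let the weights be positive, not necessarily normalized, and suppose that $W_\gamma=V_\gamma-\log\lambda_\gamma$ is finite on $\mathcal P_\gamma$. Assume that for all $\beta,\gamma\in I_n$, $h\in\mathcal P_\beta$ and $g\in\mathcal P_\gamma$,*
$$W_\beta(h)-W_\gamma(g)\le Cn\bar\varepsilon\,\{\bar\varepsilon+d(g,h)\},\qquad\bar\varepsilon=\max(\varepsilon_\beta,\varepsilon_\gamma).$$
*Then (2.3) holds for the rate (2.1), with $M$ depending only on $b,L,R,C$.*

*Proof of Lemma 5.2.* Fix $f$ and write $\rho=\rho(f)$. Choose $\beta$ and $h\in\mathcal P_\beta$ with $\varepsilon_\beta\le\rho$ and $d(f,h)\le2\rho$. Then
$$e^{-W_\beta(h)}\le\lambda_\beta T_\beta(f,(R+2)\rho).$$
Fix $\gamma$ and put $\delta=\max(\varepsilon_\gamma,\rho)$. Define the sets $S_k$ as above, now with $r_k=2^k\varepsilon_\gamma$. By (1) and $R\ge2$, the set $S_k$ is covered by at most $e^{kLD_\gamma}\le e^{Ln\delta r_k}$ sets $A_\gamma(g,R\varepsilon_\gamma)$ with $g\in S_k$. For these centres $d(g,h)\le r_k+2\delta$, so
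$$\lambda_\gamma\Pi_\gamma(S_k)\le\exp\{-W_\beta(h)+C'n\delta(\delta+r_k)\}.$$
On $S_k$ we have $K(f,g)\ge(r_k^2-\delta^2)/(8b)$ for all $k\ge0$. Also $C'\delta r_k\le r_k^2/(16b)+4bC'^2\delta^2$. Therefore
$$\lambda_\gamma G_\gamma(f)\le e^{-W_\beta(h)+C''n\delta^2}\sum_{k\ge0}e^{-4^k/(16b)}.$$
Since $1\le n\delta^2\le D_\gamma+n\rho^2$, this implies (2.3). □

*Proof of Theorem 2.4.* Assume (a) and (b), and take $\lambda_j=e^{V_j(f_*)}$, so that $W_j=V_j-V_j(f_*)$. By (b), $|W_j-W_i|\le CD_j$ on $\mathcal P_i$ for $i<j$. Applying (a) along the curves in (4), we get
$$|W_j(g)-W_j(h)|\le CD_j\{1+L\,d(g,h)/\varepsilon_j\}\quad\text{for }g,h\in\mathcal P_j.$$
These two bounds give the hypothesis of Lemma 5.2. Theorem 2.1(ii) now shows that the calibrated weights are adaptive.

Conversely, let the weights be adaptive. Take $M$ from Theorem 2.1(i), so that (2.3) and hence (5.1) hold for all $f$. Fix $R\ge(2L+1)M$. For $f\in\mathcal P_j$ we have $\rho(f)\le\varepsilon_j$, and (5.1) gives
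$$\Pi(U(f,2R\varepsilon_j))\le e^{O(D_j)}\,T(f).\tag{5.6}$$
If $g\in\mathcal P_j$ and $d(f,g)\le R\varepsilon_j$, then $U(g,M\rho(g))\subset U(f,2R\varepsilon_j)$. By (5.6) and symmetry,
$$\log T(g)=\log T(f)+O(D_j).\tag{5.7}$$

Given $f\in\mathcal P_j$ with $j\ge2$, choose $g$ by (5) with $s=2M\varepsilon_j$. For $j=1$ take $g=f$. For large $n$, only model $j$ contributes to $U(g,M\varepsilon_j)$, because the smaller models are too far from $g$ and the larger ones are excluded by (3). Hence
$$T(g)\le\lambda_j\Pi_j(A_j(g,M\varepsilon_j))\le\lambda_je^{-V_j(f)}\le\Pi(U(f,R\varepsilon_j)).$$
In particular $\lambda_j>0$ and $V_j(f)<\infty$. Together with (5.6) and (5.7), this shows that
$$V_j(f)=\log\lambda_j-\log T(f)+O(D_j)\quad\text{uniformly in }f\in\mathcal P_j.\tag{5.8}$$
Condition (a) follows from (5.7) and (5.8). Since $T(f)$ does not depend on $j$, subtracting (5.8) for $i$ and $j$ gives (b). Finally, (5.8) at $f=f_*$ is the asserted form of the weights, with $c_n=\log T(f_*)$. □
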